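\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\heading}[1]{\vspace{0.5cm}\begin{center}{\bf #1}\end{center}}

\begin{document}

\begin{center}
{\Large\bf A short proof of asymptotic optimality for empirical Bayes
estimators of the Borel--Tanner reproduction parameter}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT}\ Yanev's empirical Bayes estimators for the
Borel--Tanner parameter are asymptotically optimal under LINEX loss.
We derive this theorem from a single inequality, with no truncation of
the distribution and no formula for the regret risk. The proof covers
every prior on $(0,1)$ and all weakly consistent estimators of the
marginals, and it allows the past data to depend on the present
observation.

\heading{1. INTRODUCTION}

Let $r$ be a positive integer and $0<\theta<1$. A Borel--Tanner random
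variable takes the values $x=r,r+1,\ldots$ with probabilities
\begin{equation}\label{bt}
p(x|\theta,r)=a_r(x)\,\theta^{x-r}e^{-\theta x},
\qquad a_r(x)=\frac{r\,x^{x-r-1}}{(x-r)!}.
\end{equation}
It counts all individuals in a Galton--Watson process with $r$
ancestors and Poisson$(\theta)$ offspring. When the process models an
outbreak, as in Farrington et al.\ \cite{FKG}, $\theta$ is the
reproduction number of the infection.

In the empirical Bayes setting of Robbins \cite{R56}, $\theta$ is drawn
from an unknown prior $G$ on $(0,1)$ and, given $\theta$, the present
observation $X$ has distribution (\ref{bt}). Data from $n$ past
experiments with the same prior are also available. One looks for an
estimator whose risk tends to the least risk attainable when $G$ is
known. Yanev \cite{Y} constructed nonparametric empirical Bayes (NPEB)
estimators under LINEX loss, and his main result
\cite[Theorem~2]{Y} is that they have this property. For squared-error
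loss, a different estimator was later studied by Liang \cite{L} and
made monotone by Yanev and Colson \cite{YC}.

The only earlier proof of Yanev's theorem known to us is the original
one. It computes the regret risk exactly, truncates (\ref{bt}) at a
level $r+N$, and builds Bayes and NPEB rules for the truncated model.
The regret is then split into three differences, which are handled by
an iterated limit in $n$ and $N$. We replace all of these steps by
inequality (\ref{main}) below.

The idea of obtaining asymptotic optimality by dominated convergence is
due to Robbins \cite{R64}; see also Deely and Zimmer \cite{DZ}. We use
that idea, but none of the theorems in those papers. Robbins first
expresses the risk through the posterior expected loss, using the
independence of past and present. We omit this step too, and compare
the losses of the two rules directly.

Section~2 recalls the estimators and derives the Bayes rule. The proof
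of asymptotic optimality is in Section~3. Section~4 illustrates the
hypotheses with two examples and is not needed for the proof.

\heading{2. BAYES AND EMPIRICAL BAYES RULES UNDER LINEX LOSS}

Fix a positive integer $\gamma$. The LINEX loss of an estimate $t$, and
the Bayes risk of a rule $\hat\theta$, are
\[
L_\gamma(t,\theta)=e^{\gamma(t-\theta)}-\gamma(t-\theta)-1,
\qquad
R(G,\hat\theta)=E\,L_\gamma(\hat\theta(X),\theta).
\]
The expectation is over the present pair $(X,\theta)$ and any past data
on which $\hat\theta$ depends. For integers $z\ge y\ge1$ let
\[
m_G(z|y)=\int_{(0,1)}p(z|\theta,y)\,dG(\theta)>0,
\]
so that $m_G(x|r)=P(X=x)$, and let $m_n(z|y)$ be an estimator of
$m_G(z|y)$. For $x\ge r$ put
\[
c(x)=\frac{a_{r+\gamma}(x+\gamma)}{a_r(x)}
=\frac{r+\gamma}{r}\left(\frac{x+\gamma}{x}\right)^{x-r-1}
\]
and
\[
\tau_G(x)=\frac{c(x)\,m_G(x|r)}{m_G(x+\gamma|r+\gamma)},
\qquad
\tau_n(x)=\frac{c(x)\,m_n(x|r)}{m_n(x+\gamma|r+\gamma)},
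\]
with $\tau_n(x)=0$ if its denominator vanishes. The NPEB estimator of
\cite{Y} is
\begin{equation}\label{npeb}
\theta_n(x)=
\begin{cases}
\gamma^{-1}\ln\tau_n(x), & \text{if } 1<\tau_n(x)<e^\gamma,\\
(x-r)/x, & \text{otherwise.}
\end{cases}
\end{equation}
The second line is the maximum likelihood estimate. In both cases
$0\le\theta_n(x)<1$.

The formula for the Bayes rule in the next theorem is from \cite{Y}; it
is a case of the general LINEX formula in Zellner \cite{Z}. We prove it
to keep the paper self-contained.

\medskip
{\bf Theorem 1}\ {\it For every prior $G$ on $(0,1)$ and every $x\ge r$,
\begin{equation}\label{inside}
1<\tau_G(x)<e^\gamma ,
\end{equation}
and the Bayes rule is $\theta_G(x)=\gamma^{-1}\ln\tau_G(x)\in(0,1)$.}

\medskip
\noindent{\bf Proof}\ \ By (\ref{bt}),
$p(x+\gamma|\theta,r+\gamma)=c(x)\,e^{-\gamma\theta}p(x|\theta,r)$.
Integrating with respect to $G$ and dividing by $c(x)m_G(x|r)$ gives
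\[
1/\tau_G(x)=E(e^{-\gamma\theta}\,|\,X=x).
\]
Since $e^{-\gamma}<e^{-\gamma\theta}<1$, this proves (\ref{inside}).
It also shows that the posterior expected loss of an estimate $t$ is
$e^{\gamma t}/\tau_G(x)-\gamma t$ plus a term free of $t$. This convex
function is minimized where $e^{\gamma t}=\tau_G(x)$.
\hfill$\Box$

\heading{3. ASYMPTOTIC OPTIMALITY}

We call $m_n$ consistent if $m_n(z|y)\to m_G(z|y)$ in probability for
each fixed $y\in\{r,r+\gamma\}$ and $z\ge y$. This includes almost sure
consistency, and no rate or uniformity in $z$ is required. The
statement in \cite{Y} also asks that $G$ have a finite first moment,
which is automatic because $0<\theta<1$.

\medskip
{\bf Theorem 2}\ {\it Let $G$ be any prior on $(0,1)$ and let $m_n$ be
consistent. Then the estimator (\ref{npeb}) satisfies}
\[
\lim_{n\to\infty}R(G,\theta_n)=R(G,\theta_G).
\]

\noindent{\bf Proof}\ \ Fix $x\ge r$ and put
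$D_n(x)=|\theta_n(x)-\theta_G(x)|\le1$. Since
$m_G(x+\gamma|r+\gamma)>0$, consistency gives $\tau_n(x)\to\tau_G(x)$
in probability. By (\ref{inside}), the first line of (\ref{npeb})
therefore applies with probability tending to one, and continuity of
the logarithm gives $D_n(x)\to0$ in probability. As $D_n(x)\le1$, it
follows that $E\,D_n(x)\to0$.

For $t,\theta\in[0,1]$ we have
$|\partial L_\gamma/\partial t|=\gamma|e^{\gamma(t-\theta)}-1|\le\gamma e^\gamma$.
Hence, writing ${\cal I}_A$ for the indicator of $A$,
\begin{equation}\label{main}
|R(G,\theta_n)-R(G,\theta_G)|
\le\gamma e^\gamma E\,D_n(X)
=\gamma e^\gamma\sum_{x=r}^\infty E\left\{D_n(x)\,{\cal I}_{\{X=x\}}\right\}.
\end{equation}
The term with index $x$ is at most $E\,D_n(x)$, so it tends to zero. It
is also at most $P(X=x)=m_G(x|r)$, and these numbers sum to one. By
dominated convergence the series tends to zero.
\hfill$\Box$

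\medskip
The proof does not use independence between the estimators $m_n$ and
the pair $(X,\theta)$. Thus the limiting risk is the same when
$\theta_n$ is applied to one of the observations from which $m_n$ was
computed.

\heading{4. EXAMPLES}

First consider the sampling scheme of \cite{Y}. The $n$ past
experiments are independent. In the $i$th one, $\theta_i$ is drawn from
$G$, and we observe the total progenies $X_i(r)$ and $X_i(\gamma)$ of
two conditionally independent Poisson$(\theta_i)$ branching processes
with $r$ and $\gamma$ ancestors. Together these form one process with
$r+\gamma$ ancestors. Therefore the counts
\[
f_n(z|r)=\#\{i\le n: X_i(r)=z\},\qquad
f_n(z|r+\gamma)=\#\{i\le n: X_i(r)+X_i(\gamma)=z\}
\]
are binomial with success probabilities $m_G(z|r)$ and
$m_G(z|r+\gamma)$. By the law of large numbers, the estimators
\[
m_n(z|r)=\frac{1+f_n(z|r)}{n+1},\qquad
m_n(z|r+\gamma)=\frac{f_n(z|r+\gamma)}{n+1}
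\]
proposed in \cite{Y} are consistent. So are the frequencies
$f_n(z|y)/n$, which give the rule used in the simulations there.
Theorem~2 applies to both choices.

The second example shows why the strict inequalities in (\ref{inside})
matter. Formula (\ref{bt}) still defines a distribution at the excluded
critical value $\theta=1$. Let $G$ be the point mass at $1$. Then
$\tau_G(x)=e^\gamma$ for all $x$, and the minimum Bayes risk is zero.
Even with exact marginals, $m_n=m_G$, the rule (\ref{npeb}) always
returns $(x-r)/x$. The event $X=r$ alone then gives
\[
R(G,\theta_n)\ge p(r|1,r)\,L_\gamma(0,1)
=e^{-r}(e^{-\gamma}+\gamma-1)>0
\qquad\text{for all } n.
\]
Hence Theorem~2 does not extend to all priors on $(0,1]$.

\end{document}
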